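# How much time-sharing do binary probabilistic traitor tracing codes need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against the worst case attack of $c$ colluders, a binary probabilistic traitor tracing code reaches a rate of about $1/(2c^2)$ nats with unrestricted time-sharing, and only an exponentially small rate without it. This paper estimates the best rate when the time-sharing variable takes at most $L$ values, for every $L$. Rates are Moulin's mutual informations, under the marking assumption and with a secret time-sharing sequence. For the joint decoder, we find the exact exponent of decay when $L=o(\sqrt c)$, and we prove that the rate $1/(2c^2)$ is asymptotically reached if and only if $L/\sqrt c\to\infty$. For the simple decoder, we prove a sharp threshold at $L\sim\frac12\sqrt{c\ln c}$ as $c\to\infty$. Above it, the rate $1/(2c^2)$ is asymptotically reached. Below it, the colluders make the rate smaller than any power of $c$, and we determine its logarithm up to powers of $\ln c$.

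## I. Introduction

In traitor tracing, a distributor hides a personal codeword in each copy of a content. A collusion of $c$ buyers forges a new copy from theirs, and the distributor wants to identify at least one of them. In the construction of Tardos [2], the symbols at each position are drawn with a secret random bias $P$, called the time-sharing variable. Moulin [4] measures the performance of such a code by a mutual information, for a joint decoder and for a simple decoder.

Furon and Pérez-Freire [1] studied the attacks minimizing these quantities and showed that time-sharing is essential. With a single bias, the best rate of the joint decoder is $1/(c2^{c-1})$ bits [1, Prop. 6]. Three or more colluders cancel the rate of the simple decoder, unless this bias is within about $1/c$ of $0$ or $1$ [1, Lemma 1]. With unrestricted time-sharing, Huang and Moulin [7] later obtained the asymptotic value $1/(2c^2)$ nats for both decoders, under a regularity condition on the attack (see also [5], [10]). They also formulated the intermediate games, in which $P$ takes at most $L$ values, and described the joint game as very difficult even for small $L$.

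We denote the values of these games by $C_{\rm joint}(c,L)$ and $C_{\rm simple}(c,L)$. We have two goals, and we assume no regularity of the attack.

The first goal is to extend the single-bias results of [1] to every $L$. For the joint decoder, we prove that

$$C_{\rm joint}(c,L)=c^{-2}\exp\big(-cE_L+O(1+\sqrt c/L)\big)$$

uniformly in $c$ and $L$. Here $E_L$ is a minimax of Chernoff informations, with $E_1=\ln2$, $E_2=\ln(5/4)$ and $E_L\sim\pi^2/(8L^2)$. For the simple decoder and large $c$, we prove that $\ln(1/C_{\rm simple}(c,L))$ equals $1+(c/L)e^{-2L^2/c}$ up to factors polynomial in $\ln c$.

The second goal is to find how many values are needed to reach the rate $(1-o(1))/(2c^2)$. For the joint decoder, the condition is exactly $L/\sqrt c\to\infty$. For the simple decoder, the threshold is $(\frac12+o(1))\sqrt{c\ln c}$. The two decoders thus differ by a superpolynomial factor when, for instance, $L\sim\frac14\sqrt{c\ln c}$.

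The closest earlier results are the following.

- For the joint decoder, the exactly optimal distribution needs at most $\lfloor(c+1)/2\rfloor$ atoms [6]. A lower bound of order $\sqrt{c/\ln c}$ on its number of atoms is, to our knowledge, due to Amiri and Tardos [5].
- For the simple decoder, Nuida et al. [8] introduced the Gauss–Legendre distribution with $\lceil c/2\rceil$ atoms, which makes the mean Tardos score of the collusion independent of the attack. Laarhoven and de Weger [9] proved that it converges to the arcsine law. We use the same family with far fewer atoms. The fragility of discrete distributions against an unexpected collusion size was reported in [12].
- Our converse for the simple decoder relies on the low rank of a moment matrix. This idea was used for approximation by Gaussian mixtures in [13] and for the binomial channel in [14]. Here we need a version for signed mixtures with a sharp constant in the exponent.

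Sec. II sets up the model. Sec. III treats the joint decoder and Sec. IV the simple decoder. The longer proofs are in the appendices.

## II. Model

### A. Notation

Rates are in nats, and $\ell=\ln c$. The letters $A$ and $a$ denote positive absolute constants, which may change from line to line. The binary entropy is $h_b$, and $D(x\|p)$ is the divergence between two Bernoulli laws. We write

$$v=v(p)=p(1-p),\qquad b_{k,n}(p)=\binom nk p^k(1-p)^{n-k},\qquad b_k=b_{k,c}.$$

The *angle* of $p$ is $\varphi(p)=\arcsin\sqrt p\in[0,\pi/2]$.

By Taylor's formula, $D(x\|p)=(x-p)^2/(2v(\xi))$ for some $\xi$ between $x$ and $p$. Together with $\ln t\le t-1$, this gives

$$\max\Big\{2(x-p)^2,\ \frac{(x-p)^2}{2(v(p)+|x-p|)}\Big\}\le D(x\|p)\le\frac{(x-p)^2}{v(p)}.\tag{1}$$

Since $dp=2\sqrt v\,d\varphi$, it also gives

$$D(x\|p)=2u^2\big(1+O(u/w)\big)\tag{2}$$

when $\varphi(x)\in[w,\frac\pi2-w]$ and $u=|\varphi(x)-\varphi(p)|\le w/2$. Finally, Jensen's inequality yields

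$$D(r\|p)+D(r\|q)\ge-2\ln\cos(\varphi(p)-\varphi(q))\ge(\varphi(p)-\varphi(q))^2.\tag{3}$$

### B. Code and collusion process

The bias $P$ has a distribution $\mu$ on $(0,1)$. Given $P=p$, the symbols of the $c\ge2$ colluders are independent Bernoulli$(p)$ variables. We call $X$ one of them and $\Sigma$ their sum.

An attack is a vector $\theta\in[0,1]^{c+1}$, where $\theta_\sigma=\Pr[Y=1\mid\Sigma=\sigma]$ and $Y$ is the forged symbol. The marking assumption [3] imposes $\theta_0=0$ and $\theta_c=1$. The attack may depend on $\mu$ but not on the value of $P$. This is Class-C in [1].

Let $g(p)=\Pr[Y=1\mid P=p]=\sum_\sigma\theta_\sigma b_\sigma(p)$. Then

$$g'=c\sum_{k=0}^{c-1}(\theta_{k+1}-\theta_k)b_{k,c-1},\qquad vg'=\sum_{\sigma=0}^c\theta_\sigma b_\sigma\,(\sigma-cp).\tag{4}$$

In particular, $\sqrt v\,|g'|\le\sqrt c$.

The Chernoff bound states that $\Pr[\Sigma\ge cx]\le e^{-cD(x\|p)}$ for $x\ge p$, and similarly for the lower tail. With $\Phi=\varphi(\Sigma/c)$ and (3), it gives

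$$\Pr\big[\sqrt c\,|\Phi-\varphi(p)|\ge s\big]\le2e^{-s^2}.\tag{5}$$

### C. Decoders and rates

As in [1], [4], the rates at bias $p$ are

$$r_{\rm joint}(\theta,p)=\frac1cI(\Sigma;Y\mid P=p)=\frac1c\min_q\mathbb E\,D(\theta_\Sigma\|q),\tag{6}$$

$$r_{\rm simple}(\theta,p)=I(X;Y\mid P=p).$$

The minimum in (6) is attained at $q=g(p)$. Given $X=x$, the probability of $Y=1$ is $g+(x-p)g'/c$ [1, Prop. 1]. Hence $r_{\rm simple}$ vanishes when $g'(p)=0$, and by (1),

$$r_{\rm simple}(\theta,p)\ge2v\,g'(p)^2/c^2.\tag{7}$$

For either decoder, define

$$R(\mu)=\min_\theta\int r(\theta,p)\,d\mu(p),\qquad C(c,L)=\sup_{|\operatorname{supp}\mu|\le L}R(\mu).$$

Both values are nondecreasing in $L$. The independence of the symbols gives $r_{\rm simple}\le r_{\rm joint}$. Applying (1) to the Class-A attack $\theta_\sigma=\sigma/c$, we get

$$C_{\rm simple}(c,L)\le C_{\rm joint}(c,L)\le c^{-2}.\tag{8}$$

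## III. The joint decoder

### A. The rate for any number of biases

For $0\le p\le q\le1$, the Chernoff information is

$$\operatorname{Ch}(p,q)=\min_{r\in[p,q]}\max\{D(r\|p),D(r\|q)\}.$$

It does not increase when $[p,q]$ shrinks. We have $\operatorname{Ch}(0,q)=-\ln(1-q)$ and $\operatorname{Ch}(p,1)=-\ln p$. For $0<p<q<1$, the two divergences are equal at the optimal $r$. With $p_0=0$ and $p_{L+1}=1$, define

$$E_L=\inf_{0<p_1\le\dots\le p_L<1}\ \max_{0\le i\le L}\operatorname{Ch}(p_i,p_{i+1}).$$

**Proposition 1.** *For all $c\ge2$ and $L\ge1$,*

$$\big|\ln\big(c^2C_{\rm joint}(c,L)\big)+cE_L\big|\le A\big(1+\sqrt c/L\big).$$

*Moreover, $E_1=\ln2$, $E_2=\ln\frac54$ and $E_L=\frac{\pi^2}{8L^2}(1+O(L^{-1/2}))$.*

*Proof:* See Appendix A.1. ∎

The error term is negligible compared with $cE_L$ whenever $L=o(\sqrt c)$. The case $L=1$ agrees with [1, Prop. 6]. The two biases $1/5$ and $4/5$ already improve the exponential decay from $(1/2)^c$ to $(4/5)^c$.

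### B. The number of biases needed

**Proposition 2.**

1. *If $c\to\infty$ and $L/\sqrt c\to\infty$, then $\liminf 2c^2C_{\rm joint}(c,L)\ge1$.*
2. *For every $\lambda\ge1$ there is $\epsilon>0$ such that $2c^2C_{\rm joint}(c,L)\le1-\epsilon$ for all large $c$ and all $L\le\lambda\sqrt c$.*

*Proof:* See Appendix A.2. ∎

## IV. The simple decoder

In this section and in Appendix B, $c$ is larger than an absolute constant, and

$$n=c-1,\qquad\eta=e^{-2L^2/c},\qquad\Lambda=\frac cL\,\eta.$$

The powers of $\ell$ below have not been optimized.

### A. The attack

The colluders would like $g'$ to vanish at every atom of $\mu$. The first lemma identifies the only obstacle to doing so approximately. The second shows that this obstacle requires many atoms. For a positive sequence $m_0,\dots,m_n$, put

$$T(m)=\sum_{k=0}^{n-1}|\ln m_{k+1}-\ln m_k|.$$

**Lemma 1.** *Let $p_1,\dots,p_L\in(0,1)$ and $0<\delta<1/2$. At least one of the following holds.*

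- *Some attack has $r_{\rm simple}(\theta,p_i)\le h_b(\delta)$ for all $i$.*
- *For some real numbers $w_i$, the sequence $m_k=\sum_iw_ib_{k,n}(p_i)$ is positive and $T(m)\le2\ln(1/\delta)+2$.*

*Proof:* See Appendix B.1. ∎

**Lemma 2.** *If $\Lambda\ge\ell^{24}$, every positive sequence $m_k=\sum_{i=1}^Lw_ib_{k,n}(p_i)$, with $w_i$ real and $p_i\in(0,1)$, satisfies $T(m)\ge\Lambda\ell^{-14}$.*

*Proof:* See Appendix B.2. ∎

### B. The codes

The Gauss–Legendre rule with $L$ nodes $p_i\in(0,1)$ has positive weights $w_i$ and integrates polynomials of degree at most $2L-1$ exactly over $[0,1]$. The distribution $\mu_L$ of [8] gives mass $w_i/(Z_L\sqrt{v(p_i)})$ to $p_i$, where $Z_L$ is the normalizing constant. We use two known facts.

- The nodes satisfy $v(p_i)\ge a/L^2$, by Bruns' inequalities [15, Th. 6.21.2].
- As $L\to\infty$, $Z_L\to\pi$ and $\mu_L$ converges weakly to the law $dp/(\pi\sqrt v)$ [9, Sec. 3].

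**Lemma 3.** *Let $\sqrt c\le L\le\sqrt{c\ell}$. Consider a rule with any number of nodes $p_i\in(0,1)$ and positive weights $w_i$, exact up to degree $2L-1$. Let $\mathcal E(Q)=\sum_iw_iQ(p_i)-\int_0^1Q$.*

1. *For every polynomial $H$ and every attack, $|\mathcal E((Hg)')|\le A_H\,\ell L\eta$, where $A_H$ depends only on $H$.*
2. *For $1\le j\le c-1$, let $\gamma_j=\int_0^1b_j/v=c/(j(c-j))$. Then $|\mathcal E(b_j/v)|\le A\ell^2\eta\gamma_j$ and $|\mathcal E(b_j')|\le A\ell^2L\eta\gamma_j$.*

*Proof:* See Appendix B.3. ∎

The next lemma produces codes below the threshold.

**Lemma 4.** *Let $2\le L\le c$ and $d\in\{1,\dots,c-1\}$. Let $\nu$ be a probability distribution on at most $L-1$ points of $[c^{-2},1-c^{-2}]$ such that*

$$\int b_j(p)(cp-j-d)\,d\nu(p)\le0\qquad(1\le j\le c-1).\tag{9}$$

*Then $C_{\rm simple}(c,L)\ge c^{-Ad}\big(\int p^c\,d\nu\big)^2$.*

*Proof:* See Appendix B.4. ∎

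### C. The rate for any number of biases

**Proposition 3.** *For all large $c$ and all $L\ge1$,*

$$\ell^{-24}(1+\Lambda)\le\ln\frac1{C_{\rm simple}(c,L)}\le A\ell^5(1+\Lambda).$$

*If $\Lambda\ge\ell^{24}$, then moreover $C_{\rm simple}(c,L)\le\exp(-\Lambda\ell^{-15})$.*

*Proof:* Suppose that $\Lambda\ge\ell^{24}$, and take $\delta=\exp(-\Lambda\ell^{-14}/3)$. Lemma 2 excludes the second case of Lemma 1. Therefore $C_{\rm simple}\le h_b(\delta)\le\exp(-\Lambda\ell^{-15})$, which implies the left inequality. If $\Lambda<\ell^{24}$, the left inequality follows from (8).

For the right inequality, we distinguish four cases.

*Case $L=1$.* At $p=1/(2c)$, every term of the second sum in (4) is nonnegative. Hence $vg'\ge p^c$, and (7) gives $C_{\rm simple}\ge c^{-Ac}$.

*Case $L\ge2$ and $\eta\ge\ell^{-3}$.* Let $\nu$ be uniform on $\{i/L:1\le i<L\}$, and let

$$d=\lceil c/L+\sqrt{c\ell}\,\rceil+1\le A\ell^4\Lambda.$$

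Condition (9) says that, under the prior $\nu$, the posterior mean of $cP$ given $\Sigma=j$ is at most $j+d$. This is clear if all atoms are below $j/c$. Otherwise, let $p_*\le j/c+1/L$ be the first atom at or above $j/c$. For $p\ge p_*+\sqrt{\ell/c}$,

$$\frac{b_j(p)}{b_j(p_*)}=\exp\Big(-\int_{p_*}^p\frac{cu-j}{v(u)}\,du\Big)\le e^{-2c(p-p_*)^2}\le c^{-2}.$$

The posterior mean of $P$ is thus at most $p_*+\sqrt{\ell/c}+Lc^{-2}$, which proves (9). Since $\int p^c\,d\nu\ge e^{-2c/L}/L$, Lemma 4 gives the claim.

*Case $\eta<\ell^{-3}$ and $L\le\sqrt{c\ell}$.* Take the Gauss–Legendre rule with $L-1\ge\sqrt c$ nodes, and give $\nu$ masses proportional to $w_i/v(p_i)$. Replacing $L$ by $L-1$ changes $\eta$ by a bounded factor. Since $\int_0^1b_j'=0$, Lemma 3 gives

$$\sum_i\frac{w_ib_j(p_i)}{v(p_i)}\ge\frac{\gamma_j}2,\qquad\sum_i\frac{w_ib_j(p_i)}{v(p_i)}(cp_i-j)=-\mathcal E(b_j')\le A\ell^2L\eta\gamma_j.$$

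So (9) holds for some $d\le1+A\ell^3\Lambda$. The first inequality with $j=c-1$ gives $c\sum_iw_ip_i^{c-2}\ge1/2$, whence $\int p^c\,d\nu\ge c^{-A}$. Lemma 4 again gives the claim.

*Case $L>\sqrt{c\ell}$.* Use monotonicity and the previous case with $\lfloor\sqrt{c\ell}\rfloor$ atoms, for which $\Lambda\le1$. ∎

### D. The number of biases needed

**Proposition 4.** *Let $c\to\infty$.*

1. *If $L^2\ge\frac c4(\ln c+4\ln\ln c)$, then $2c^2C_{\rm simple}(c,L)\to1$. If also $L=o(c)$, the distribution $\mu_L$ achieves this limit.*
2. *If $L^2\le\frac c4(\ln c-50\ln\ln c)$, then $C_{\rm simple}(c,L)\le\exp(-(\ln c)^9)$ for large $c$.*
3. *If $L\sim\alpha\sqrt{c\ln c}$ with $0<\alpha<1/2$ fixed, then*

$$C_{\rm simple}(c,L)=\exp\big(-c^{1/2-2\alpha^2+o(1)}\big).$$

*Proof:* Item 1 is proved in Appendix B.5. In item 2 we have $\Lambda\ge\ell^{24}$, and in item 3 we have $\Lambda=c^{1/2-2\alpha^2+o(1)}$. Both then follow from Prop. 3. ∎

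The distribution $\mu_L$ was designed in [8] for $2L$ colluders. By Prop. 4, for fixed $0<\epsilon<1$ and $L\to\infty$, it still has rate $(1+o(1))/(2c^2)$ against $c\sim(2-\epsilon)L^2/\ln L$ colluders. Against $c\sim(2+\epsilon)L^2/\ln L$ colluders, every distribution with $L$ atoms gives the simple decoder a superpolynomially small rate.

## V. Conclusion

The contrast found in [1] between codes with and without time-sharing is resolved at about $\sqrt c$ bias values, and differently for the two decoders. The joint decoder has a rate of order $c^{-2}$ as soon as $L$ is a fixed positive multiple of $\sqrt c$. The simple decoder needs about $\frac12\sqrt{c\ln c}$ values, and its rate collapses within a window of relative width $O(\ln\ln c/\ln c)$.

These thresholds are asymptotic, and our constants do not give design values for small collusions. The exact behavior of $c^2C_{\rm joint}$ at $L\sim\lambda\sqrt c$ remains open, as does that of $c^2C_{\rm simple}$ inside its window.

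## Appendix A. Proofs for the joint decoder

### A.1. Proof of Prop. 1

**The exponent.** The value of $E_1$ is immediate. The points $1/5$ and $4/5$ make all three Chernoff informations equal to $\ln(5/4)$. Decreasing both outer ones enlarges the middle gap, so $E_2=\ln(5/4)$.

In any configuration, some gap has angular width at least $\pi/(2L+2)$. By (3), $E_L\ge\pi^2/(8(L+1)^2)$.

Conversely, let $L$ be large and $w=L^{-1/2}$. Divide the two end zones of angular width $w$ into gaps of width at most $1/(2L)$, using $O(\sqrt L)$ points. For such a gap with $p<q\le1/2$,

$$\operatorname{Ch}(p,q)\le D(p\|q)\le\frac{(q-p)^2}{v(q)}\le4(\varphi(q)-\varphi(p))^2\le L^{-2},$$

and the other end is symmetric. Space the remaining points equally in angle between the two zones. Taking $r$ at the angular midpoint of a gap, (2) bounds its Chernoff information by $\frac{\pi^2}{8L^2}(1+O(L^{-1/2}))$.

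**Lower bound on the rate.** By monotonicity, we may assume $L\le\sqrt c$. Take a configuration whose largest Chernoff information $E$ is at most $\min\{\ln2,2E_L\}$. Projecting its points onto $[1-e^{-E},e^{-E}]$ keeps all Chernoff informations at most $E$. The angles are then at distance at least $a/L$ from $0$ and $\pi/2$, and the angular gaps are at most $A/L$ by (3). Thus $v$ varies by a bounded factor over each inner gap.

Consider an inner gap $p<q$, with optimal point $r$. Put $\tau=\int_p^qdu/v(u)$, so that $\tau\sqrt{v(r)}\le A/L$. The function $\ln(b_\sigma(p)/b_\sigma(r))$ is affine in $\sigma$. Its slope is at most $\tau$ in absolute value, and its value at $\sigma=cr$ is $-cD(r\|p)$. The same holds for $q$. By Jensen's inequality,

$$\sum_\sigma\min\{b_\sigma(p),b_\sigma(q)\}\ge e^{-cE}\sum_\sigma b_\sigma(r)e^{-\tau|\sigma-cr|}\ge e^{-cE-A\sqrt c/L}=:\omega.$$

This bound also holds for degenerate gaps and for the outer gaps, where the sum is $(1-p_1)^c$ or $p_L^c$.

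Let $V_i$ be the variance of $\theta_\Sigma$ at bias $p_i$, so that $V_0=V_{L+1}=0$. Then

$$V_i+V_{i+1}\ge\frac\omega2\big(g(p_{i+1})-g(p_i)\big)^2.$$

These $L+1$ increments of $g$ sum to $1$, and $c\,r_{\rm joint}(\theta,p_i)\ge2V_i$ by (1). Giving mass $1/L$ to each point, we obtain

$$c^2R_{\rm joint}(\mu)\ge\frac{c\,\omega}{2L(L+1)}\ge\frac\omega4.$$

Now let $E$ tend to $E_L$.

**Upper bound on the rate.** Fix $\mu$ with at most $L$ atoms, and put $\kappa=\sqrt c/L$. If $\kappa$ is below a large absolute constant, (8) suffices. We may therefore assume that $\kappa$ and $c$ are large.

Suppose first that $\kappa\ge\ell$. Some gap has Chernoff information at least $E_L$. If it is an inner gap, with optimal point $r$, take $\theta_\sigma=\mathbf 1\{\sigma>cr\}$. If it is the first or the last gap, take $\mathbf 1\{\sigma\ge1\}$ or $\mathbf 1\{\sigma=c\}$, respectively. At every atom, $Y$ is then constant except with probability at most $e^{-cE_L}$. Hence

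$$c^2r_{\rm joint}\le c(1+cE_L)e^{-cE_L}\le e^{-cE_L+A\kappa}.$$

Suppose now that $\kappa<\ell$. Then $cE_L=\pi^2\kappa^2/8+o(1)$. Put $w=L^{-1/2}$ and $u=\pi/(4L)-1/\sqrt c>0$. Let $\Omega$ be the set of angles in $[w,\frac\pi2-w]$ at distance at least $u$ from the angles of all atoms. Its measure is at least $2/\kappa-2w\ge1/\kappa$. Define the staircase attack

$$\Psi(t)=\frac\pi2\,\frac{|\Omega\cap[0,t]|}{|\Omega|},\qquad\theta_\sigma=\sin^2\Psi(\varphi(\sigma/c)).$$

Fix an atom $p$ and let $S=L|\Psi(\Phi)-\Psi(\varphi(p))|$. For $S$ to be positive, $\Phi$ must pass the nearest point of $\Omega$ on one side of $\varphi(p)$. Since $cu^3/w=o(1)$, the Chernoff bound and (2) give

$$\Pr[S>0]\le Ae^{-2cu^2}\le A\omega',\qquad\omega'=e^{-\pi^2\kappa^2/8+\pi\kappa}.$$

Also, $S\le2\sqrt c\,|\Phi-\varphi(p)|$ because $\Psi$ is $2\kappa$-Lipschitz. Splitting at $S=4\kappa$ and using (5), we get $\mathbb ES^j\le A\kappa^j\omega'$ for $j=1,2,3$.

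Let $\zeta=e^{-\kappa^2}/L$, and let $q$ have as its angle the projection of $\Psi(\varphi(p))$ onto $[\zeta,\frac\pi2-\zeta]$. For every $x\in[0,1]$,

$$D(x\|q)=q\,k\big(\sqrt{x/q}\big)+(1-q)\,k\big(\sqrt{(1-x)/(1-q)}\big),$$

where $k(s)=s^2\ln s^2-s^2+1\le A(s-1)^2\ln(2+|s-1|)$. It follows that $D(x\|q)\le Ad^2\ln(2+d/\zeta)$, with $d=|\varphi(x)-\varphi(q)|$. For $x=\theta_\Sigma$ we have $d\le S/L+\zeta$. By (6),

$$c^2r_{\rm joint}(\theta,p)\le\frac{Ac}{L^2}\,\mathbb E\big[(S^2+e^{-2\kappa^2})(\kappa^2+S)\big]\le A\kappa^6\omega'\le e^{-cE_L+A\kappa}.\qquad∎$$

### A.2. Proof of Prop. 2

**Item 1.** By monotonicity, assume $L\le\ell\sqrt c$. Let $\Delta=\pi/(2L)$, and let $\mu$ be uniform on the points $p_i=\sin^2((i-\frac12)\Delta)$, $1\le i\le L$. Fix a worst case attack, with rate $R$. Write $g_i=g(p_i)$ and $I_i=c\,r_{\rm joint}(\theta,p_i)$. By (8),

$$\sum_iI_i=cLR\le\ell/\sqrt c.$$

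For $1\le i<L$, let $\rho_i=b_\Sigma(p_{i+1})/b_\Sigma(p_i)$, with expectations taken at bias $p_i$. This ratio is a product of $c$ independent factors in $[0,9]$, each with mean $1$ and variance

$$e_i=\frac{(p_{i+1}-p_i)^2}{v(p_i)}=4\sin^2\Delta\,\frac{\sin^2(2i\Delta)}{\sin^2((2i-1)\Delta)}.$$

We have $a\Delta^2\le e_i\le A\Delta^2$, $\sum_ie_i\sim4L\Delta^2$ and $c\Delta^2\to0$. Hence, uniformly in $i$,

$$\chi_i:=\mathbb E(\rho_i-1)^2\sim ce_i\ge a\ell^{-2},\qquad\mathbb E\rho_i^4=(1+O(e_i))^c=O(1).$$

Since $g_{i+1}-g_i=\mathbb E[(\theta_\Sigma-g_i)(\rho_i-1)]$, the Cauchy–Schwarz inequality and (1) give

$$(g_{i+1}-g_i)^2\le2I_i\,\mathbb E\big[(\rho_i-1)^2(v(g_i)+|\theta_\Sigma-g_i|)\big]\le2I_i\big(\chi_iv(g_i)+A\sqrt{I_i}\big).$$

The right side is $2I_i\chi_i(v(g_i)+o(1))$. In particular, all the increments tend to zero uniformly.

Fix $\epsilon>0$ and let $F(x)=\int_0^x(v(s)+\epsilon)^{-1/2}ds$. For large $c$, we obtain $|F(g_{i+1})-F(g_i)|\le\sqrt{2I_i\chi_i}$. The marking assumption gives $g_1\le cp_1\to0$, and likewise $g_L\to1$. Therefore

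$$F(1)-o(1)\le\Big(2\sum_iI_i\sum_i\chi_i\Big)^{1/2}=(\pi+o(1))\sqrt{2c^2R}.$$

Finally, $F(1)\to\pi$ as $\epsilon\to0$.

**Item 2.** Fix $\mu$ with at most $\lambda\sqrt c$ atoms. All estimates below are uniform in $\mu$. Let $Z$ be a standard normal variable and $\rho=1/(4\lambda)$.

Choose a real Schwartz function $f$ with compactly supported Fourier transform such that $k(x)=(\rho^2-x^2)f(x)^2$ has integral $1$. Any nonzero such $f$ works after rescaling its argument and its values. The Fourier transform of $k$ is smooth and compactly supported. Dividing it by that of the normal density gives a real Schwartz function $h$ with $\mathbb Eh(x+Z)=k(x)$ and $\int h=1$.

In the coordinate $x=2\sqrt c\,\varphi$, the range $\varphi\in[\pi/8,3\pi/8]$ contains $\lfloor\pi\lambda\sqrt c\rfloor$ disjoint open intervals of length $2\rho$. Select $\lceil2\sqrt c\rceil$ of them that contain no atom, with centers $x_j$, and put

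$$u(\varphi)=\sum_jh(2\sqrt c\,\varphi-x_j).$$

Then $|u|\le B$ for some $B=B(\lambda)$, and $\int_0^{\pi/2}u\to1$. Outside $[\pi/16,7\pi/16]$, $u$ tends to zero uniformly. At the angle $\varphi$ of any atom,

$$\mathbb E\,u\big(\varphi+Z/(2\sqrt c)\big)=\sum_jk(2\sqrt c\,\varphi-x_j)\le0.\tag{10}$$

Fix a small $t=t(\lambda)>0$ and put $\delta=t^2$. Define a continuous function $\Psi$ by

- $\Psi=\arcsin(\frac12\sin\varphi)$ on $[0,\delta]$,
- $\Psi=\arccos(\frac12\cos\varphi)$ on $[\frac\pi2-\delta,\frac\pi2]$,
- $\Psi'=s+tu$ in between.

Continuity forces $s=1-2t/\pi+O(t^2)+o(1)$, so $3/4\le s\le1-t/2$ for large $c$. Thus $\Psi$ increases from $0$ to $\pi/2$ and is $2$-Lipschitz. Extend it by constants to $\mathbb R$, and take $\theta_\sigma=\sin^2\Psi(\varphi(\sigma/c))$.

Consider an atom $p$ with angle $\varphi\in[\frac\delta2,\frac\pi2-\frac\delta2]$, and let

$$U(x)=2\sqrt c\,\big[\Psi(\varphi+x/(2\sqrt c))-\Psi(\varphi)\big].$$

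In (6), choose $q$ with angle $\Psi(\varphi)+\mathbb EU(Z)/(2\sqrt c)$. This $q$ stays in a compact subset of $(0,1)$, so $D(x\|q)=2d^2+O(d^3)$ when $x$ is at angular distance $d$ from $q$. The variable $2\sqrt c(\Phi-\varphi)$ converges in law to $Z$ uniformly in this range, its tails obey (5), and $U$ is $2$-Lipschitz with $U(0)=0$. Hence

$$2c^2r_{\rm joint}(\theta,p)\le\operatorname{Var}U(Z)+o(1).$$

If $\varphi\in[2\delta,\frac\pi2-2\delta]$, then $U(x)=sx+tV(x)$ for $|x|\le2\delta\sqrt c$, where $V(x)=\int_0^xu(\varphi+y/(2\sqrt c))\,dy$. Gaussian integration by parts and (10) give $\mathbb E[ZV(Z)]=\mathbb EV'(Z)\le0$. Therefore

$$\operatorname{Var}U(Z)\le s^2+t^2B^2+o(1).$$

For the other angles in $[\frac\delta2,\frac\pi2-\frac\delta2]$, we have $|U(x)|\le(s+o(1))|x|$ for $|x|\le2\delta\sqrt c$, so the same bound holds.

If $\varphi<\delta/2$, take $q=p/4$. We have $\theta_\Sigma=\Sigma/(4c)$ unless $\Phi>\delta$, and

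$$\Pr[\Phi>\delta]\le\mathbb E[\Sigma\,\mathbf 1\{\Phi>\delta\}]=cp\,\Pr[1+\operatorname{Bin}(c-1,p)>c\sin^2\delta]=o(p/c).$$

The upper bound in (1) then gives $2c^2r_{\rm joint}\le1/2+o(1)$. The other end is symmetric.

At every atom, $2c^2r_{\rm joint}$ is thus at most $(1-t/2)^2+t^2B^2+o(1)$. This is below $1-t/2$ for small $t$ and large $c$. ∎

## Appendix B. Proofs for the simple decoder

### B.1. Proof of Lemma 1

Consider the vectors $\vartheta\in[0,1]^{c+1}$ with $\vartheta_0=\delta$ and $\vartheta_c=1-\delta$. Suppose that one of them has $g'(p_i)=0$ for all $i$. Its output $Y'$ is then independent of $X$ at each $p_i$. Resetting its two end coordinates to $0$ and $1$ gives an attack, whose output $Y$ can be coupled with $Y'$ so that $\Pr[Y\ne Y']\le\delta$. Hence

$$I(X;Y)\le I(X;Y')+H(Y|Y')\le h_b(\delta).$$

Otherwise, the compact convex set of the vectors $(g'(p_i))_i$ misses the origin. By separation and (4), there are real $w_i$ such that $\sum_km_k(\vartheta_{k+1}-\vartheta_k)>0$ for all such $\vartheta$. Put $S=m_0+m_n$ and $V=\sum_k|m_{k+1}-m_k|$. Summing by parts and minimizing over $\vartheta$ gives

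$$V<(1-2\delta)S.$$

Let $m_*=\min_km_k$. Since $V\ge S-2m_*$, we get $m_*>\delta S>0$.

Let $N(t)$ count the indices $k$ for which $t$ lies between $m_k$ and $m_{k+1}$. Then $V=\int N(t)\,dt$ and $T(m)=\int N(t)\,dt/t$. Almost everywhere, $N\ge N_0:=\mathbf 1_{(m_*,m_0)}+\mathbf 1_{(m_*,m_n)}$. Moreover, $N$ vanishes below $m_*$, and $\int(N-N_0)=V-S+2m_*<2m_*$. Therefore

$$T(m)\le\ln\frac{m_0}{m_*}+\ln\frac{m_n}{m_*}+2\le2\ln\frac1\delta+2.\qquad∎$$

### B.2. Proof of Lemma 2

The hypothesis implies $L\le\sqrt{c\ell}$. Put

$$\epsilon=1/\ell,\qquad N=\lceil(1+\epsilon)L\rceil,\qquad h=\frac{\pi/2-2\epsilon}N,\qquad\varphi_j=\epsilon+jh\quad(1\le j\le N).$$

Let $k_j$ be an even integer nearest to $n\sin^2\varphi_j$. For $i<j$,

$$k_j-k_i=n\sin(\varphi_i+\varphi_j)\sin(\varphi_j-\varphi_i)+O(1)\ge an\epsilon h(j-i).\tag{11}$$

**A matrix of low rank.** The sequence $u_k=m_k/\binom nk$ is a linear combination of $L$ geometric sequences with positive ratios. Hence the symmetric matrix

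$$M_{ij}=\frac{u_{(k_i+k_j)/2}}{\sqrt{u_{k_i}u_{k_j}}}$$

has rank at most $L$. With $k=(k_i+k_j)/2$, it factors as

$$M_{ij}=B_{ij}\,\frac{m_k}{\sqrt{m_{k_i}m_{k_j}}},\qquad B_{ij}=\frac{\sqrt{\binom n{k_i}\binom n{k_j}}}{\binom nk}.$$

Let $s=|k_j-k_i|/2$. Summing the second differences of $\ln\binom nk$ gives

$$-2\ln B_{ij}=\sum_{|t|<s}(s-|t|)\Big[\ln\Big(1+\frac1{k+t}\Big)+\ln\Big(1+\frac1{n-k-t}\Big)\Big].\tag{12}$$

The bracket is at least $4/(n+2)$, and the weights sum to $s^2$. By (11), for an absolute constant $a_*>0$,

$$B_{ij}\le e^{-\gamma(i-j)^2},\qquad\gamma=\frac{a_*c}{\ell^2L^2}.\tag{13}$$

**Good indices.** Given $\beta>0$, call $i$ *good* if, for every $j>i$, the total variation of $\ln m$ between $k_i$ and $k_j$ is at most $\beta(j-i)$.

There are at most $T(m)/\beta$ bad indices. To see this, take the first bad index $i$ and a witness $j$, remove $i,\dots,j-1$, and continue from $j$. The removed blocks are disjoint and cover the bad indices. Each carries a variation greater than $\beta$ times its length.

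For good $i$ and $j$,

$$|\ln(M_{ij}/B_{ij})|\le\beta|i-j|/2.\tag{14}$$

We shall choose $\beta$ so that the principal submatrix of $M$ on the good indices is nonsingular. There are then at most $L$ good indices, so

$$T(m)\ge\beta(N-L)\ge\beta L/\ell.\tag{15}$$

**Case $L\le\sqrt c/\ell^2$.** Take $\beta=\gamma\ge a_*\ell^2$. By (13) and (14), the submatrix has unit diagonal and positive off-diagonal entries at most $e^{-\gamma(i-j)^2/2}$. It is strictly diagonally dominant. Then (15) gives $T(m)\ge a_*c/(\ell^3L)\ge\Lambda\ell^{-14}$.

**Case $L>\sqrt c/\ell^2$.** Take $\beta=\eta\ell^{-9}$. We compare $M$ with the Toeplitz matrix $G_{ij}=e^{-\alpha(i-j)^2}$, where $\alpha=nh^2/2$. By Poisson summation, its symbol satisfies

$$\sum_{t\in\mathbb Z}e^{-\alpha t^2}\cos(t\omega)=\sqrt{\frac\pi\alpha}\sum_{t\in\mathbb Z}e^{-(\omega+2\pi t)^2/(4\alpha)}\ge\sqrt{\frac\pi\alpha}\,e^{-\pi^2/(4\alpha)}.$$

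Here $a/\ell\le\alpha\le A\ell^4$, and

$$\frac{\pi^2}{4\alpha}=\frac{2L^2}c\big(1+O(\epsilon)\big)=\frac{2L^2}c+O(1).$$

Every principal submatrix of $G$ therefore has smallest eigenvalue at least $a\eta\ell^{-2}$.

Let $i\ne j$ be good. If $|i-j|>\ell^3$, both $M_{ij}$ and $G_{ij}$ are at most $e^{-a|i-j|}$, by (13), (14) and $\gamma\ge a_*\ell^{-3}$.

If $|i-j|\le\ell^3$, put $d=|i-j|h$ and $\bar\varphi=(\varphi_i+\varphi_j)/2$. Then $a/\sqrt{c\ell}\le d\le A\ell^5/\sqrt c$. Up to relative errors

$$O\Big(\frac d\epsilon+\frac1{n\epsilon d}+\frac1{n\epsilon^2}\Big)=O\Big(\frac{\ell^6}{\sqrt c}\Big),$$

the number $s$ equals $nd\sin\bar\varphi\cos\bar\varphi$, and the bracket in (12) equals $1/(n\sin^2\bar\varphi\cos^2\bar\varphi)$. Since $nd^2=O(\ell^{10})$, we obtain

$$\ln B_{ij}=-nd^2/2+O(\ell^{16}/\sqrt c)=\ln G_{ij}+O(\ell^{16}/\sqrt c).$$

On the good indices, the absolute row sums of $M-G$ are thus

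$$O\big(\beta\ell^6+\ell^{19}/\sqrt c+e^{-a\ell^3}\big)=O(\eta\ell^{-3}),$$

because $\eta=\Lambda L/c\ge\ell^{22}/\sqrt c$. This bounds the operator norm of the symmetric matrix $M-G$ on these indices, and it is smaller than $a\eta\ell^{-2}$. The submatrix of $M$ is positive definite, and (15) gives $T(m)\ge\eta L\ell^{-10}\ge\Lambda\ell^{-14}$. ∎

### B.3. Proof of Lemma 3

We use the classical contour representation of a quadrature error. Let $y=2L/c$, so that $Ly\ge2$, and consider the ellipse

$$z(t)=\frac{1-\cos(t+\mathrm iy)}2,\qquad-\pi\le t\le\pi.$$

For $x=(1-\cos u)/2\in[0,1]$, we have $z-x=\sin\frac{t+\mathrm iy+u}2\sin\frac{t+\mathrm iy-u}2$. Consequently,

$$|z-x|\ge\sinh^2(y/2)\ge1/c,\qquad\frac{|z'(t)|}{|z-x|}\le\coth(y/2)\le AL.\tag{16}$$

Let $T_r$ be the polynomial defined by $T_r((1-\cos u)/2)=\cos ru$. It satisfies $|T_r|\le1$ on $[0,1]$, and $|T_r|\ge\sinh(ry)$ on and outside the ellipse.

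For $\zeta$ on or outside the ellipse, the polynomial $Q_\zeta(x)=(1-T_L(x)/T_L(\zeta))/(\zeta-x)$ has degree $L-1$. On $[0,1]$, it satisfies $\frac12\le|\zeta-x||Q_\zeta(x)|\le\frac32$. Since the rule is exact for $|Q_\zeta|^2$,

$$\sum_i\frac{w_i}{|\zeta-p_i|^2}\le9\int_0^1\frac{dx}{|\zeta-x|^2}.$$

Apply this to $\zeta=\operatorname{Re}z+\mathrm i\sqrt{(\operatorname{Im}z)^2+s^2}$ and integrate over $s>0$. Using (16), we get

$$\sum_i\frac{w_i}{|z-p_i|}\le9\int_0^1\frac{dx}{|z-x|}\le A\ell.\tag{17}$$

Let $K(z)=\mathcal E\big(x\mapsto1/(z-x)\big)$. Exactness up to degree $2L-1$ gives

$$K(z)=\frac1{T_{2L}(z)}\,\mathcal E\Big(x\mapsto\frac{T_{2L}(x)}{z-x}\Big).$$

The logarithmic derivative of $T_{2L}(z(t))$ has modulus at most $2L\coth(2Ly)$. By (16) and (17),

$$|K(z(t))|\le A\ell e^{-2Ly},\qquad\Big|\frac d{dt}K(z(t))\Big|\le A\ell Le^{-2Ly}.$$

For a polynomial $Q$, Cauchy's formula gives $\mathcal E(Q)=\frac1{2\pi\mathrm i}\oint QK\,dz$. With an integration by parts for $Q'$, we obtain

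$$|\mathcal E(Q)|\le A\ell e^{-2Ly}\int_{-\pi}^{\pi}|Q(z)||z'|\,dt,\qquad|\mathcal E(Q')|\le A\ell Le^{-2Ly}\int_{-\pi}^{\pi}|Q(z)|\,dt.\tag{18}$$

Put $\tilde p=\frac12(1-\cos t/\cosh y)$. Then $|z|=\tilde p\cosh y$ and $|1-z|=(1-\tilde p)\cosh y$. Hence

$$|b_j(z)|=(\cosh y)^c\,b_j(\tilde p),\qquad|z'|^2=|v(z)|=v(\tilde p)\cosh^2y.$$

Our choice of $y$ gives

$$e^{-2Ly}(\cosh y)^c\le e^{-2Ly+cy^2/2}=\eta.$$

Since $|g(z)|\le(\cosh y)^c$, item 1 follows from (18).

For item 2, it suffices by (18) to show that

$$\int_{-\pi}^\pi\frac{b_j(\tilde p)}{\sqrt{v(\tilde p)}}\,dt\le A\ell\gamma_j.$$

We have $v(\tilde p)=(\sin^2t+\sinh^2y)/(4\cosh^2y)$. Where $|\sin t|\ge y$, this gives $\sqrt{v(\tilde p)}\le A|d\tilde p/dt|$, so the contribution is at most $A\int_0^1b_j/v=A\gamma_j$.

The remaining set has measure $O(y)$, and $v(\tilde p)=O(y^2)$ on it. Markov's inequality applied to $\Sigma(c-\Sigma)$ gives $b_j\le c\gamma_jv$. This set therefore contributes at most $Acy^2\gamma_j\le A\ell\gamma_j$. ∎

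### B.4. Proof of Lemma 4

Let $p_0=1/(2c)$ and $W=4(2c)^dc^{2d+1}$. By (4),

$$F(\theta):=\int\Big(\frac{1-p}p\Big)^dvg'\,d\nu+W\,v(p_0)g'(p_0)=\sum_{\sigma=1}^c\theta_\sigma f_\sigma,$$

where

$$f_\sigma=\int\Big(\frac{1-p}p\Big)^db_\sigma(p)(\sigma-cp)\,d\nu+W\,b_\sigma(p_0)\big(\sigma-\tfrac12\big).$$

For $\sigma>d$, the function $((1-p)/p)^db_\sigma$ is a positive multiple of $b_{\sigma-d}$. The integral is then nonnegative by (9). For $1\le\sigma\le d$, the integral is at least $-c^{2d+1}$, while the last term is at least $Wp_0^d/4=c^{2d+1}$.

All the $f_\sigma$ are thus nonnegative, and every attack satisfies

$$F(\theta)\ge f_c\ge c^{-2d-1}\int p^c\,d\nu.$$

On the other hand, $F(\theta)\le(c^{2d}+W)\max|vg'|$, where the maximum is over $p_0$ and the atoms of $\nu$. Take $\mu$ uniform on these at most $L$ points and apply (7). ∎

### B.5. Proof of item 1 of Prop. 4

For the Class-A attack, $\max_pr_{\rm simple}=1/(2c^2)+O(c^{-4})$ ([7], restated in [11, Prop. 1]). This gives the upper bound. By monotonicity, it remains to prove $\liminf2c^2R_{\rm simple}(\mu_L)\ge1$ when $L=o(c)$. We use a regularized form of the score of Oosterwijk, Škorić and Doumen [10].

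Fix a polynomial $H$ that is positive on $[0,1]$, and define the continuous functions

$$s_1=\frac H2-\sqrt v\,\frac{H'}H,\qquad s_0=-\frac H2-\sqrt v\,\frac{H'}H.$$

They satisfy $s_1-s_0=H$ and $s_0^2-s_1^2=2\sqrt vH'$.

At a node $p$, let $\xi=(X-p)/\sqrt v$ and $U=\xi s_Y/c$. Then $|U|=O(L/c)=o(1)$. For each value of $Y$, multiplying the law of $X$ by $1+U$ gives a probability distribution. The nonnegativity of divergence therefore yields

$$r_{\rm simple}\ge\mathbb E\ln(1+U)\ge\mathbb EU-\big(\tfrac12+o(1)\big)\mathbb EU^2.$$

We have $\mathbb E[\xi Y]=\sqrt v\,g'/c$, $\xi^2=1+(1-2p)\xi/\sqrt v$ and $\sqrt v\,|g'|\le\sqrt c$. These give

$$c^2\,\mathbb EU=\sqrt vHg',\qquad c^2\,\mathbb EU^2=s_0^2-2\sqrt vH'g+O(c^{-1/2}).$$

Hence, uniformly over the nodes and the attacks,

$$2c^2r_{\rm simple}\ge2\sqrt v\,(Hg)'-s_0^2-o(1).\tag{19}$$

Apply Lemma 3 with the parameter $L_0=\lceil\frac12\sqrt{c(\ell+4\ln\ell)}\,\rceil\le L$, for which $\ell L_0e^{-2L_0^2/c}=O(\ell^{-1/2})$. Since $g(0)=0$ and $g(1)=1$, we get $\sum_iw_i(Hg)'(p_i)=H(1)+o(1)$, uniformly over the attacks. Averaging (19) under $\mu_L$ gives

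$$\liminf2c^2R_{\rm simple}(\mu_L)\ge\frac{J(H)}\pi,\qquad J(H)=2H(1)-\int_0^1\Big(\frac H2+\sqrt v\,\frac{H'}H\Big)^2\frac{dp}{\sqrt v}.$$

It remains to choose $H$. For small $\delta>0$, let $\kappa=1-4\delta/\pi$, $\psi=\delta+\kappa\varphi(p)$ and $H_\delta=2\kappa/\sin2\psi$. Then $H_\delta/2+\sqrt vH_\delta'/H_\delta=\kappa\tan\psi$, so

$$J(H_\delta)=2\kappa(\cot\delta+\tan\delta)-2\kappa\int_\delta^{\pi/2-\delta}\tan^2\psi\,d\psi=4\kappa\tan\delta+\pi\kappa^2.$$

This tends to $\pi$ as $\delta\to0$.

The function $H_\delta$ is not a polynomial, but $H_\delta'\in L^2(\sqrt v\,dp)$. Choose polynomials $H$ with $H(0)=H_\delta(0)$ and $H'\to H_\delta'$ in this space. Since $\int_0^1dp/\sqrt v=\pi$, the Cauchy–Schwarz inequality shows that $H\to H_\delta$ uniformly. Thus $H$ is eventually positive, and $J(H)\to J(H_\delta)$. Letting $\delta\to0$ completes the proof. ∎
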